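# Smooth Boosting with Polynomially More Malicious Noise: Disjunctions and Low-Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new weak learning algorithm for the linear threshold functions classically associated with Winnow. These have nonnegative weights $w$ on $\{0,1\}^n$, with $w\cdot x\ge1$ on positive examples and $w\cdot x\le1-\xi$ on negative examples. If the total weight is $k\le n$, smooth boosting of a linear weak learner achieves error $\epsilon$ at malicious noise rate $\Omega(\epsilon\xi/k)$. We improve this rate by a polynomial factor in two settings, under arbitrary distributions and in polynomial time. First, for every fixed $\alpha>0$ we tolerate rate $\Omega(\epsilon/n^{\lambda+\alpha})$, where $\lambda=1-1/\sqrt2<0.293$, provided that $1/\xi$ is at most a small power of $n$ depending on $\alpha$. Second, if $n\le k^b$ for a fixed integer $b$, we tolerate rate $\Omega(\epsilon/k^{1-1/(2b+2)})$, provided that $1/\xi$ is at most a small power of $k$ depending on $b$. The first result gives approximation ratio $O(n^{0.293})$ for agnostic learning of disjunctions, improving the ratio $O(n^{1/3+\alpha})$ of Awasthi, Blum and Sheffet. Our algorithms are improper, and the results do not cover general large-margin halfspaces.

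## 1 Introduction

In Valiant's malicious noise model [14], an adversary may replace each training example, with probability $\eta$, by any labeled point it likes. Little is known about how large $\eta$ can be for an efficient learner. Kearns and Li [8] showed that a computationally unbounded learner can reach error $\epsilon$ when $\eta$ is a constant fraction of $\epsilon$. Their efficient algorithms for conjunctions need $\eta$ to be about $\epsilon/n$, or about $\epsilon/k$ for conjunctions of $k$ literals, up to logarithmic factors.

Servedio [13] showed that it is enough to make a weak learner tolerate noise, since a booster which uses only smooth distributions then costs a factor $O(\epsilon)$ in the noise rate. With a linear weak learner he obtained rate $\Omega(\epsilon\cdot\text{margin})$ for linear threshold functions, in agreement with the bounds for Perceptron and Winnow. This raises the question whether a nonlinear weak learner can do polynomially better.

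We show that it can for a class of functions which Littlestone [9] used to analyze Winnow. We have not been able to answer the question for all large-margin halfspaces.

### 1.1 Low-Threshold Functions and Malicious Noise

Call a target function *$\xi$-separated* under a distribution if there are weights $w\ge0$ such that $w\cdot x\ge1$ on its positive examples and $w\cdot x\le1-\xi$ on its negative examples. A monotone disjunction is $1$-separated. An $r$-of-$k$ function, which is positive when at least $r$ of $k$ given attributes are on, is $(1/r)$-separated. Negated attributes can be handled by doubling $n$, and conjunctions by exchanging the two labels.

For total weight $k\le n$, the algorithm of [13] with $p=\infty$ tolerates noise rate $\Omega(\epsilon\xi/k)$. Let
$$\lambda=1-\frac1{\sqrt2}=0.2928\ldots$$
In Section 3 we prove the following polynomial-time guarantees.

- For fixed $0<\alpha\le1/10$ and $\xi\ge n^{-\alpha^2/200}$, noise rate $\Omega(\epsilon/n^{\lambda+\alpha})$ can be tolerated, whatever the total weight.
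- For a fixed integer $b\ge1$, with $k\le n\le k^b$ and $\xi\ge k^{-1/(200b^2)}$, noise rate $\Omega(\epsilon/k^{1-1/(2b+2)})$ can be tolerated.
- For fixed $\alpha>0$, disjunctions can be learned agnostically to error $O(n^{\lambda+\alpha})\cdot\mathrm{opt}+\epsilon$.

The closest earlier result is due to Awasthi, Blum and Sheffet [1], who obtained the third guarantee with exponent $1/3$ in place of $\lambda$. Section 4 gives further comparisons.

### 1.2 Nonlinear Weak Learning

A small example shows why linear weak hypotheses fail. Let the target be $x_1\vee\cdots\vee x_k$. Give each of the $k$ unit vectors weight $\frac1{2k}$, and give the zero vector weight $\frac12-\frac1{2k}$. The adversary places the remaining weight $\frac1{2k}$ on the all-ones vector and labels it negative. Every affine function now has correlation zero with the label.

The adversary succeeds because one corrupted point cancels the evidence for many attributes. It can do so only by making those attributes occur together, and a learner can measure how often attributes occur together. Our weak learner uses these measurements in two ways.

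1. It lowers the weight of a point within an attribute when the point has many other attributes which overlap that attribute strongly. A double counting argument shows that this destroys little useful evidence.
2. The overlap forced by the noise must then be spread over many pairs of attributes. The learner passes to the neighbors of one attribute, which form a much smaller set but retain a substantial share of the evidence.

If no good weak hypothesis appeared, these operations could be repeated until no attributes remained while some evidence still did.

The plan of boosting a weak learner which tolerates an inverse polynomial noise rate is that of [1], and the booster is that of [13]. The second operation is a weighted form of dependent random choice [7]. The new ingredients are the first operation and a signed measure of evidence which allows us to treat thresholds as well as disjunctions.

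## 2 A Noise Tolerant Weak Learner

### 2.1 Preliminaries

Fix $w\ge0$ and $0<\xi\le1$. An example $\langle x,y\rangle\in\{0,1\}^n\times\{-1,1\}$ is *clean* if either $y=1$ and $w\cdot x\ge1$, or $y=-1$ and $w\cdot x\le1-\xi$. Otherwise it is *dirty*. Replacing each $w_i$ by $\min(w_i,1)$ keeps clean examples clean. We therefore assume that $w\in[0,1]^n$ and $\sum_iw_i\le k$, where $1\le k\le n$.

Let $\mathcal D$ be a distribution over a sample $S$ of $m$ labeled examples. For $g:\{0,1\}^n\to\mathbb R$ write
$$\mathrm{bias}(g)=\mathbf E_{\mathcal D}[y\,g(x)].$$
A hypothesis $h$ with values in $[-1,1]$ has *advantage* $\gamma$, in the sense of [13], if $\mathrm{bias}(h)\ge2\gamma$.

For $g\ge0$, the *mass* of $g$ is $|g|=\mathbf E_{\mathcal D}[g(x)]$. We split it as
$$|g|=P(g)+Q(g)+Z(g),$$
where the three terms come from the clean positive, clean negative and dirty examples respectively. Then
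$$|P(g)-Q(g)|\le Z(g)+|\mathrm{bias}(g)|.\tag{1}$$

We write $u^+=\max(u,0)$, and we use $x_i$ also for the $i$-th coordinate function. Let $G$ be the set of integer powers of two in $[n^{-10},n^{10}]$. Its cardinality is $\#G\le20\log_2n+1$.

### 2.2 The `Sieve` Algorithm

A *family* is a list $F=(f_i)_{i\in T}$, where $T\subseteq\{1,\ldots,n\}$ and each $f_i$ is a function on $\{0,1\}^n$ satisfying $0\le f_i\le x_i$. The *initial family* is $(x_1,\ldots,x_n)$. We allow four *moves* on families, with numerical parameters $\mu,s,t,d\in G$ and $d\ge1$.

- **Select$(\mu)$:** delete each $i$ with $|f_i|>\mu$.
- **Thin$(s)$:** multiply every $f_i$ by the indicator of $\{x:\sum_{j\in T}f_j(x)\le s\}$.
- **Localize$(j,t)$**, for $j\in T$: delete each $i$ with $|f_if_j|<t$.
- **Damp$(t,d)$:** replace each $f_i$ by the function $f_i'$ computed as follows. Start with $g=f_i$ and go through $j\in T$ in increasing order. Whenever $|gf_j|\ge t$, record the function $g_{ij}=gf_j$ and replace $g$ by $g(1-f_j/d)$. Let $f_i'$ be the final $g$. Throughout the move, $f_j$ refers to the old family.

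Each move produces a family. The algorithm in Figure 1 tries all short sequences of moves.

> **Input:** sample $S$, distribution $\mathcal D$ over $S$, depth $L$
>
> **Output:** hypothesis $h:\{0,1\}^n\to[-1,1]$
>
> 1. Apply every sequence of at most $L$ moves to the initial family.
> 2. Call a function a *test* if it is the constant $1$, a member of one of the resulting families, or a function $g_{ij}$ recorded along the way.
> 3. Find a test $g$ maximizing $|\mathrm{bias}(g)|$.
> 4. Return whichever of $g$ and $-g$ has nonnegative bias.

**Fig. 1.** The `Sieve` algorithm.

### 2.3 Proof of Correctness

We first bound the cost of the algorithm and the number of hypotheses it can return. Running times count arithmetic operations.

**Lemma 1.** *For fixed $L$,* `Sieve` *runs in time $\mathrm{poly}(n,m)$. Its output can be evaluated in time $\mathrm{poly}(n)$, and belongs to a class of $2^{O(Ln^2)}$ functions which does not depend on $S$ or $\mathcal D$.*

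*Proof.* There are polynomially many moves from any family, and each takes $O(n^2m)$ operations on the sample. The effect of a move on the whole cube is determined by its parameters, the surviving indices, and the pairs $(i,j)$ for which a function was recorded. This information takes $O(n^2)$ bits. □

The main properties of `Sieve` are the following.

**Theorem 1.** *Fix $0<\alpha\le1/10$. There are constants $L$ and $n_0$, depending only on $\alpha$, with the following property. Suppose that $n\ge n_0$, that $\xi\ge n^{-\alpha^2/200}$, and that the dirty examples have weight at most $\tau=n^{-\lambda-\alpha}$. Then* `Sieve` *returns a hypothesis with advantage at least $n^{-5}/2$.*

**Theorem 2.** *Fix an integer $b\ge1$. There are constants $L$ and $k_0$, depending only on $b$, with the following property. Suppose that $k_0\le k\le n\le k^b$, that $\xi\ge k^{-1/(200b^2)}$, and that the dirty examples have weight at most $\tau=k^{-1+1/(2b+2)}$. Then* `Sieve` *returns a hypothesis with advantage at least $n^{-5}/2$.*

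Both proofs are by contradiction. For the rest of this section, suppose that every test $g$ satisfies
$$|\mathrm{bias}(g)|\le\beta:=n^{-5}.$$
We use a slack parameter $\sigma$, which is a power of two, and assume that
$$\max\{16\,\#G,\ 16/\xi\}\le\sigma\le n,\qquad Z(1)\le\tau,\qquad \frac1n\le\tau\le\frac{\xi}{48}.\tag{2}$$
In particular $\sigma\ge64$. The value of $\sigma$ will be chosen separately for the two theorems.

We measure the evidence that a function $g\ge0$ carries for attribute $i$ by the linear functional
$$\pi_i(g)=w_i\left(P\Big(\frac{g}{w\cdot x}\Big)-\Big(1+\frac\xi2\Big)Q(g)\right).$$
The denominator is at least $1$ on every example counted by $P$. Put $\rho=1/(\sigma k)$, so that $\rho\ge n^{-2}$, and define
$$C_i(g)=(\pi_i(g)-\rho w_i)^+.$$
The *credit* of a family is $\sum_{i\in T}C_i(f_i)$. These quantities depend on the unknown $w$ and appear only in the analysis. By linearity, replacing $f_i$ by a smaller function $f_i'$ lowers the credit by at most $\pi_i(f_i-f_i')^+$.

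**Lemma 2.**

1. *The initial family has credit at least $1/\sigma$.*
2. *If $h\ge0$ and $0\le g_i\le x_ih$ for every $i$, then $\sum_i\pi_i(g_i)^+\le|h|$.*
3. *For $g\ge0$ we have $C_i(g)\le|g|$. If $C_i(g)>0$, then $|g|>\rho$.*
4. *If $g$ is a test with $|g|\ge n^{-4}$, and $\pi_i(g)>0$ for some $i$, then $Z(g)\ge|g|/\sigma$.*

*Proof.* For part 1, applying (1) to the constant test gives $|P(1)-Q(1)|\le\tau+\beta\le\xi/24$. Since $P(1)+Q(1)\ge1-\tau$, it follows that $Q(1)\ge1/3$. Hence
$$\sum_i\pi_i(x_i)\ge P(1)-\Big(1+\frac\xi2\Big)(1-\xi)Q(1)\ge P(1)-Q(1)+\frac\xi2Q(1)\ge\frac\xi8.$$
The credit is therefore at least $\xi/8-\rho k\ge1/\sigma$.

For part 2, we have $\pi_i(g_i)^+\le P(w_ix_ih/(w\cdot x))$. These bounds sum to $P(h)\le|h|$.

Part 3 follows from $\pi_i(g)\le w_i|g|$ and $w_i\le1$.

For part 4, $\pi_i(g)>0$ implies $P(g)>(1+\xi/2)Q(g)$. By (1) we also have $P(g)\le Q(g)+Z(g)+\beta$, so $Q(g)\le2(Z(g)+\beta)/\xi$. Consequently
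$$|g|\le2Q(g)+2Z(g)+\beta\le\frac6\xi(Z(g)+\beta)\le\frac\sigma2(Z(g)+\beta).$$
Since $\sigma\beta\le n^{-4}\le|g|$, this gives $|g|\le\sigma Z(g)$. □

Thus a test which carries positive evidence and is not too small must contain many dirty examples. The next three lemmas describe the effect of the moves.

**Lemma 3.** *Suppose that a family has $N$ members, each of mass at most $\mu$. Then Thin$(s)$ lowers its credit by at most $N\mu/s$. The new family satisfies $\sum_if_i\le s$ everywhere.*

*Proof.* Let $h$ be the indicator of the event $\sum_if_i>s$ for the old family. By Markov's inequality, $|h|\le N\mu/s$. The part removed from $f_i$ is at most $x_ih$, so Lemma 2(2) bounds the loss. The second assertion is immediate. □

**Lemma 4.** *Let $F$ be reachable in at most $L-1$ moves. Suppose that its members have mass at most $\mu$ and that $\sum_if_i\le s$ everywhere. If $t\ge n^{-4}$, then Damp$(t,d)$ lowers the credit by at most*
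$$\frac{\sigma s\tau\mu}{td}.$$
*If $t>\mu$, the move changes nothing. In either case the new family satisfies*
$$\sum_{j:\ |f_i'f_j'|\ge t}|f_i'f_j'|\le d\mu\qquad\text{for every }i.\tag{3}$$

*Proof.* Let $J_i$ be the set of $j$ for which $g_{ij}$ is recorded. Each update subtracts $g_{ij}/d$ from $g$, so
$$f_i-f_i'=\frac1d\sum_{j\in J_i}g_{ij}.\tag{4}$$
When $j$ is considered, the current $g$ satisfies $gf_j\ge f_i'f_j'$. Thus $|f_i'f_j'|\ge t$ implies that $j\in J_i$ and $|f_i'f_j'|\le|g_{ij}|$. By (4) the masses $|g_{ij}|$ sum to at most $d\mu$, which proves (3). If $t>\mu$, every $J_i$ is empty.

It remains to bound the loss. Let $H$ be the set of $j$ such that $\pi_i(g_{ij})>0$ for at least one recorded $g_{ij}$. Recorded functions are tests of mass at least $t$. For $j\in H$ and a corresponding $i$, Lemma 2(4) therefore gives
$$Z(f_j)\ge Z(g_{ij})\ge t/\sigma.$$
On the other hand $\sum_jZ(f_j)\le s\tau$. Hence $H$ has at most $\sigma s\tau/t$ elements.

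For fixed $j$ we have $g_{ij}\le x_if_j$, so Lemma 2(2) gives
$$\sum_{i:\ j\in J_i}\pi_i(g_{ij})^+\le|f_j|\le\mu.$$
This sum is zero unless $j\in H$. By (4), the total loss is at most $\frac1d\cdot\frac{\sigma s\tau}{t}\cdot\mu$. □

**Lemma 5.** *Let $F$ be reachable in at most $L$ moves, and let $R>0$ and $\rho<\mu\le1$. Suppose that:*

- *all members have mass at most $\mu$, and $\sum_if_i\le s$ everywhere;*
- *$F$ satisfies (3) for some $t\in G$ and some $d\le R/\sigma^5$;*
- *the members of mass greater than $\mu/\sigma$ have total credit at least $R\tau/4$.*

*Put $\omega=\mu^2/\tau$. Then there are $j\in T$ and $t'\in G$, with $\omega/(2\sigma^5)<t'<t$, such that Localize$(j,t')$ leaves at most $s\mu/t'$ members and credit at least $R\tau\omega/(\sigma^5t')$.*

Appendix A contains the proof of Lemma 5.

We now combine three moves into a *round*. A *state* is a triple $(F,\mu,R)$, where $\mu\in G$, $\mu\le1$ and $R>0$, such that every member of $F$ has mass at most $\mu$ and the credit of $F$ is at least $R\tau$. Thus $R$ is a lower bound on the ratio of credit to noise. Write $N$ for the number of members of $F$. By Lemma 2, every state satisfies
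$$N\ge1,\qquad\mu>\rho,\qquad R\tau\le\min(N\mu,1).\tag{5}$$
In particular $R\le n$. The initial family is a state with $N=n$, $\mu=1$ and $R=1/(\sigma\tau)$.

**Lemma 6.** *Let $(F,\mu,R)$ be a state with $R\ge\sigma^5$, where $F$ is reachable in at most $L-3$ moves. Let $1\le U\le n$, and suppose that*
$$N\le R^3U/\sigma^7\qquad\text{or}\qquad U\ge\tau/\rho.$$
*Then three further moves lead to a state $(F',\mu',R')$, with $N'$ members, of one of the following types:*

**(A)** *$\mu'=\mu/\sigma$, $\ R'=R/4$ and $N'\le N$.*

**(B)** *$\mu'=\mu$, $\ R'=R/v$ and $N'\le\sigma^6N/(Rv)$, for some $1\le v\le\sigma^6U$.*

*Proof.* Put $\omega=\mu^2/\tau$, and choose powers of two $s,t,d$ with
$$\frac{4N\mu}{R\tau}\le s<\frac{8N\mu}{R\tau},\qquad U\omega\le t<2U\omega,\qquad\frac R{2\sigma^5}<d\le\frac R{\sigma^5}.$$
By (2) and (5), all three belong to $G$. Moreover $t\ge n^{-4}$ and $d\ge1$.

First apply Thin$(s)$. By Lemma 3, this loses at most $R\tau/4$ credit.

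Next apply Damp$(t,d)$. If $N\le R^3U/\sigma^7$, Lemma 4 bounds the loss by
$$\frac{\sigma s\tau\mu}{td}\le\frac{16\sigma^6N\tau}{R^2U}\le\frac{R\tau}4.$$
If instead $U\ge\tau/\rho$, then $t\ge\mu^2/\rho>\mu$ and there is no loss. In both cases at least $R\tau/2$ credit remains.

If the members of mass at most $\mu/\sigma$ now have total credit at least $R\tau/4$, apply Select$(\mu/\sigma)$. Lemma 2(3) shows that $\mu/\sigma>\rho$, so this parameter belongs to $G$. The resulting state has type (A).

Otherwise Lemma 5 applies. Perform the move it provides and set $v=2\sigma^5t'/\omega$. Then $1\le v\le4\sigma^5U\le\sigma^6U$. The remaining credit is at least $R\tau/v$, and
$$N'\le\frac{s\mu}{t'}\le\frac{16\sigma^5N}{Rv}\le\frac{\sigma^6N}{Rv}.$$
The resulting state has type (B). □

**Proof of Theorem 1.** Take $k=n$, and let $\sigma$ be the largest power of two not exceeding $n^{\alpha^2/100}$. For large $n$ we have $\sigma\ge16n^{\alpha^2/200}$, and (2) holds. Set
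$$M=\left\lfloor\frac{400}{\alpha^2}+\frac4\alpha\right\rfloor+1,\qquad L=3M,\qquad a=\frac1\lambda=2+\sqrt2.$$
The exponent is chosen so that $(a-3)(a-1)=1$.

We track the potential $\Phi=N/R^a$. Initially
$$\Phi=n(\sigma\tau)^a\le\sigma^4n^{-3\alpha}\le n^{-2\alpha}.$$
We claim that $M$ rounds can be performed while keeping $\Phi\le n^{-2\alpha}$.

Suppose that fewer than $M$ rounds have been performed and that this bound has held at every state so far. Since $N\ge1$ and $a<4$, the current state has $R\ge n^{\alpha/2}\ge\sigma^5$. Take $U=R^{a-3}$, which lies in $[1,n]$. Then
$$N=\Phi R^3U\le R^3U/\sigma^7,$$
so Lemma 6 applies. A round of type (A) multiplies $\Phi$ by at most $4^a$. A round of type (B) multiplies it by at most
$$\frac{\sigma^6v^{a-1}}R\le\frac{\sigma^{6a}U^{a-1}}R=\sigma^{6a}\le\sigma^{21}.$$

A round of type (B) also multiplies $N$ by at most $\sigma^6/R\le n^{-\alpha/4}$. Since $N$ starts at $n$ and remains at least $1$, there have been at most $4/\alpha$ such rounds, counting the current one. Therefore the new potential satisfies
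$$\Phi\le4^{aM}\sigma^{4+84/\alpha}n^{-3\alpha}\le4^{aM}n^{0.85\alpha-3\alpha}\le n^{-2\alpha}$$
for large $n$. This proves the claim.

Finally, each round of type (A) divides $\mu$ by $\sigma$, while $\mu>\rho\ge n^{-2}$ throughout. There are thus at most $400/\alpha^2$ rounds of type (A). The two types together account for fewer than $M$ rounds, a contradiction. □

**Proof of Theorem 2.** Put $c=1/(2b+2)$, and let $\sigma$ be the largest power of two not exceeding $k^{1/(100b^2)}$. For large $k$ we have $\sigma\ge16k^{1/(200b^2)}$, and (2) holds. Set $L=3(400b^2+2b)$. In every round use
$$U=\tau/\rho=\sigma k^c\in[1,n].$$
The second alternative in Lemma 6 then holds, so we can continue as long as $R\ge\sigma^5$ and moves remain.

Since $\mu>\rho\ge k^{-2}$, there are at most $400b^2$ rounds of type (A). For large $k$, they divide $R$ by a total factor of at most $\sigma$. Each round of type (B) divides $R$ by at most $\sigma^7k^c$. Initially $R=k^{1-c}/\sigma$, so after $\ell$ rounds of type (B) we have
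$$R\ge k^{1-c(\ell+1)}\sigma^{-7\ell-2}.$$
For $\ell\le2b-1$ this is at least $k^{1/(b+1)}\sigma^{5-14b}\ge\sigma^5$. Hence we can complete $2b$ rounds of type (B) within $L$ moves.

The $(\ell+1)$-st of these rounds multiplies $N$ by at most $\sigma^6/R\le(\sigma^8k^c)^{\ell+1}/k$. At the end,
$$N\le k^b\,(\sigma^8k^c)^{b(2b+1)}\,k^{-2b}=\sigma^{8b(2b+1)}k^{-b/(2b+2)}\le k^{0.24-0.25}<1.$$
This contradicts (5). □

## 3 Learning with Malicious Noise

### 3.1 The Model and the Booster

Let $\mathcal P$ be an arbitrary distribution on $\{0,1\}^n$, and let the target $f$ be $\xi$-separated under $\mathcal P$. Each call to the example oracle tosses an independent coin. With probability $1-\eta$ it returns $\langle x,f(x)\rangle$ for a fresh $x\sim\mathcal P$. Otherwise an unrestricted adversary supplies an element of $\{0,1\}^n\times\{-1,1\}$. Given $0<\epsilon,\delta<1$, the learner must output a hypothesis $h$ such that $\Pr_{\mathcal P}[h(x)\ne f(x)]\le\epsilon$ with probability at least $1-\delta$.

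We use the following properties of `SmoothBoost`, which are Lemma 1 and Theorems 1 and 2 of [13].

**Theorem 3 (Servedio).** *Let $0<\kappa<1$ and $0<\gamma<1/2$, and let $S$ contain $m$ examples. Suppose that a weak learner returns a $[-1,1]$-valued hypothesis with advantage at least $\gamma$ whenever its input distribution gives every example weight at most $1/(\kappa m)$. Then* `SmoothBoost`*, with margin parameter $\gamma/(2+\gamma)$, calls the weak learner fewer than $2/(\kappa\gamma^2\sqrt{1-\gamma})$ times. It outputs the sign of the average of the weak hypotheses, and this output misclassifies fewer than $\kappa m$ examples of $S$.*

### 3.2 Putting it All Together

The learning algorithm draws a sample of size $m$. It then runs `SmoothBoost` with $\kappa=\epsilon/4$ and $\gamma=n^{-5}/2$, using `Sieve` as the weak learner.

**Theorem 4.** *In each of the following settings, this algorithm learns $\xi$-separated targets under arbitrary distributions in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

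1. *The constant $0<\alpha\le1/10$ is fixed, $n\ge n_0(\alpha)$, $\xi\ge n^{-\alpha^2/200}$, and the malicious noise rate satisfies*
$$\eta\le\frac{\epsilon}{8\,n^{\lambda+\alpha}}.$$
2. *The integer $b\ge1$ is fixed, the total weight is at most $k$, $k_0(b)\le k\le n\le k^b$, $\xi\ge k^{-1/(200b^2)}$, and*
$$\eta\le\frac{\epsilon}{8\,k^{1-1/(2b+2)}}.$$

*The degree of the polynomial depends on $\alpha$ or $b$.*

*Proof.* Take $L$ and $\tau$ from Theorem 1 or Theorem 2, so that $\eta\le\epsilon\tau/8$. We may generate the sample by first drawing $m$ independent uncorrupted examples, forming $S_0$, and then making the adversary's replacements. By a Chernoff bound, the number of replacements is at most $\epsilon\tau m/4=\kappa\tau m$, except with probability $\exp(-\epsilon\tau m/24)$.

Suppose that this bound holds. Every distribution with weights at most $1/(\kappa m)$ then gives the dirty examples weight at most $\tau$. Hence `Sieve` meets the requirement of Theorem 3. The final hypothesis misclassifies at most a fraction $\kappa+\kappa\tau\le\epsilon/2$ of $S_0$.

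The final hypothesis combines $O(n^{10}/\epsilon)$ weak hypotheses. By Lemma 1 it belongs to a fixed class $\mathcal H$ with $\log\#\mathcal H=O(Ln^{12}/\epsilon)$. A member of $\mathcal H$ with true error greater than $\epsilon$ has error at most $\epsilon/2$ on $S_0$ with probability at most $\exp(-\epsilon m/8)$. Since $\tau\ge1/n$, a union bound shows that
$$m=O\left(\frac{Ln^{12}}{\epsilon^2}+\frac n\epsilon\log\frac2\delta\right)$$
examples make the total failure probability at most $\delta$. We stop the booster when it reaches the bound in Theorem 3, so the running time is polynomial on every run. □

The proof uses only the number of replacements. It therefore also applies when the adversary sees $S_0$ before choosing which examples to replace, as in the nasty noise model [3]. The same observation gives an agnostic guarantee.

**Corollary 1.** *Fix $\alpha>0$. Let examples be drawn from an arbitrary distribution on $\{0,1\}^n\times\{-1,1\}$, and let $\mathrm{opt}$ be the least error of a disjunction of literals. In time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ one can find a hypothesis which, with probability at least $1-\delta$, has error at most*
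$$O(n^{\lambda+\alpha})\cdot\mathrm{opt}+\epsilon.$$

*Proof.* We may assume that $\alpha\le1/10$. Add the negated attributes, and pad with zero attributes so that their number is $n'=\max(2n,n_0)$. Regard an optimal disjunction $f$ as the target, with $\xi=1$. The examples on which $f$ disagrees with the label play the role of replacements. Their number is binomial with mean $\mathrm{opt}\cdot m$.

Run the algorithm for each accuracy $\epsilon'=2^i\epsilon/2<1$, where $i\ge0$, with confidence parameter $\delta/2$. Consider the smallest such $\epsilon'$ which is at least $8(n')^{\lambda+\alpha}\mathrm{opt}$. If there is none, the claimed bound is trivial. Otherwise, the proof of Theorem 4 shows that with probability at least $1-\delta/2$ this run has error at most
$$\epsilon'+\mathrm{opt}\le\epsilon/2+O(n^{\lambda+\alpha})\cdot\mathrm{opt}.$$
A fresh validation sample selects a hypothesis within $\epsilon/2$ of the best run, with probability at least $1-\delta/2$. □

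## 4 Comparison with Earlier Algorithms

For agnostic learning of disjunctions, Peleg's algorithm for red-blue set cover [12] yields approximation ratio $\tilde O(\sqrt n)$. Awasthi, Blum and Sheffet [1] improved this to $O(n^{1/3+\alpha})$, and to our knowledge the exponent $1/3$ has not since been improved in polynomial time. Corollary 1 lowers it to $1-1/\sqrt2$. Diakonikolas, Kane and Ren [6] achieve the stronger guarantee $\mathrm{opt}+\epsilon$, but use time $2^{\tilde O(n^{1/3})}$ for constant $\epsilon$.

For thresholds the improvement is larger. An $r$-of-$k$ function can be written as a disjunction over $O(n^r)$ conjunctions. Applying [1] to that representation gives ratio about $n^{r/3}$, which is no better than linear when $r\ge3$. For $k$ comparable to $n$, the guarantee of [13] is a noise rate of order $\epsilon/n$. Theorem 4 tolerates rate $\Omega(\epsilon/n^{0.293})$ for every $r=n^{o(1)}$.

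For disjunctions of $k$ literals, the guarantees of [8, 10, 13] correspond to noise rates of about $\epsilon/k$. Bounds which depend only on $n$ do not improve these when $n$ is a large power of $k$. The second part of Theorem 4 gives a polynomial improvement for every fixed power.

For general halfspaces with Euclidean margin $\gamma$, Long and Servedio [11] gained a factor $\sqrt{\log(1/\gamma)}$ over the rate $\epsilon\gamma$. Birnbaum and Shalev-Shwartz [2] obtained the corresponding agnostic guarantee. Daniely, Linial and Shalev-Shwartz [5] proved that efficient kernel methods can gain at most a polylogarithmic factor. Daniely [4] showed, assuming that random XOR formulas are hard to refute, that no efficient algorithm achieves a constant approximation ratio. Those results concern a broader class of targets than ours.

## 5 Conclusions and Further Work

Smooth boosting of a nonlinear weak learner tolerates polynomially more malicious noise than the linear bound for the low-threshold functions covered by Theorem 4. The price is an improper hypothesis, a polynomial running time of large degree, and a sample size polynomial in $n$ rather than in $\log n$.

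The main open question is whether a polynomial improvement is possible for all large-margin halfspaces. Our argument depends on Lemma 2(4), which says that positive evidence can be concealed only by a proportionate amount of noise. The proportion is of order $\xi$. A general halfspace can be written with nonnegative weights over literals, but $\xi$ may then be as small as its margin, and the argument gives no improvement.

The exponent $1-1/\sqrt2$ comes from balancing Lemmas 4 and 5, and we have no reason to think that it is optimal. Can disjunctions be learned in polynomial time at noise rate $\epsilon/n^{\alpha}$ for every fixed $\alpha>0$? Can the restriction $n\le k^b$ be removed from the sparse result?

## References

1. P. Awasthi, A. Blum and O. Sheffet. Improved guarantees for agnostic learning of disjunctions, *in* "Proc. 23rd Conf. on Learning Theory" (2010).
2. A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs, *in* "Advances in Neural Information Processing Systems 25" (2012).
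3. N. Bshouty, N. Eiron and E. Kushilevitz. PAC learning with nasty noise, *Theoretical Computer Science* **288**(2) (2002), 255-275.
4. A. Daniely. Complexity theoretic limitations on learning halfspaces, *in* "Proc. 48th Symp. on Theory of Computing" (2016). arXiv:1505.05800.
5. A. Daniely, N. Linial and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods, *in* "Proc. 27th Conf. on Learning Theory" (2014). arXiv:1211.0616.
6. I. Diakonikolas, D. Kane and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications, *in* "Proc. 38th Conf. on Learning Theory" (2025), 1531-1558.
7. J. Fox and B. Sudakov. Dependent random choice, *Random Structures and Algorithms* **38** (2011), 68-99.
8. M. Kearns and M. Li. Learning in the presence of malicious errors, *SIAM J. Comput.* **22**(4) (1993), 807-837.
9. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2** (1988), 285-318.
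10. N. Littlestone. Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow, *in* "Proc. Fourth Workshop on Computational Learning Theory" (1991), 147-156.
11. P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise, *in* "Advances in Neural Information Processing Systems 24" (2011).
12. D. Peleg. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems, *J. Discrete Algorithms* **5**(1) (2007), 55-64.
13. R. Servedio. Smooth boosting and learning with malicious noise, *in* "Proc. 14th Conf. on Computational Learning Theory" (2001).
14. L. Valiant. Learning disjunctions of conjunctions, *in* "Proc. 9th Internat. Joint Conf. on Artificial Intelligence" (1985), 560-566.

## A Proof of Lemma 5

Write $c_i=C_i(f_i)$, and set
$$W=\{i\in T:\ |f_i|>\mu/\sigma,\ c_i>0\},\qquad C=\sum_{i\in W}c_i.$$
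By assumption $C\ge R\tau/4$. For $i\in W$, Lemma 2(3) gives $c_i\le\mu$ and $|f_i|>\rho\ge n^{-4}$. Since $f_i$ is a test and $\pi_i(f_i)>0$, Lemma 2(4) gives $Z(f_i)\ge\mu/\sigma^2$.

Let $\phi=\sum_{i\in W}c_if_i$, so that $Z(\phi)\ge C\mu/\sigma^2$. The dirty examples have weight at most $\tau$. The Cauchy-Schwarz inequality therefore yields
$$\sum_{i,j\in W}c_ic_j|f_if_j|=|\phi^2|\ge Z(\phi^2)\ge\frac{Z(\phi)^2}{\tau}\ge\frac{C^2\omega}{\sigma^4}.\tag{6}$$

We discard the pairs with very large or very small overlap. By (3), the pairs with $|f_if_j|\ge t$ contribute at most
$$C\cdot\mu\cdot d\mu\le\frac{CR\tau\omega}{\sigma^5}\le\frac{4C^2\omega}{\sigma^5}$$
to the left side of (6). The pairs with $|f_if_j|<\omega/\sigma^5$ contribute at most $C^2\omega/\sigma^5$. Since $\sigma\ge64$, the pairs with
$$\omega/\sigma^5\le|f_if_j|<t$$
contribute at least $C^2\omega/(2\sigma^4)$.

Round each of these overlaps down to a power of two. The rounded value lies strictly between $\omega/(2\sigma^5)$ and $t$. It belongs to $G$, because $\omega\ge\mu^2>n^{-4}$ and $\sigma\le n$. Hence there is a value $t'\in G$ in this range such that the pairs with overlap in $[t',2t')$ contribute at least $C^2\omega/(2\sigma^4\,\#G)$.

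Averaging over $j\in W$ with weights $c_j/C$, we find an index $j$ for which
$$2t'\sum_{i\in W:\ |f_if_j|\ge t'}c_i\ \ge\ \frac{C\omega}{2\sigma^4\,\#G}.$$
Every index in this sum survives Localize$(j,t')$. Using $C\ge R\tau/4$ and $\sigma\ge16\,\#G$, we see that the remaining credit is at least
$$\frac{C\omega}{4\sigma^4\,\#G\,t'}\ge\frac{R\tau\omega}{\sigma^5t'}.$$

Finally, $\sum_{i\in T}|f_if_j|\le s|f_j|\le s\mu$. At most $s\mu/t'$ indices can therefore satisfy $|f_if_j|\ge t'$. (Lemma 5) ■
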